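# Random Projections in Three Operations per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liberty, Ailon and Singer showed that Lean Walsh matrices project a unit vector $x\in\mathbb R^d$ to the optimal dimension $k$ in $O(d)$ operations, provided that $k\le d^{1/2-\gamma}$ and $\|x\|_\infty\le k^{-1/2}d^{-\gamma}$. First, we remove the condition on $x$ and determine the exact leading term of the cost. For $k=d^{o(1)}$, $(3+o(1))d$ operations suffice, and for small failure probabilities every linear algorithm needs $(3-o(1))d$. Second, we treat all $k\le d$. The cost per coordinate is never more than $O(\sqrt{\log k})$, and is also bounded by a nearly linear function of $\log d/\log(2d/k)$.

## Introduction

A random $k\times d$ matrix $\Psi$ is an *$(\varepsilon,\delta)$-projection* for a set $\chi\subset\mathbb S^{d-1}$ if
$$\Pr\big[\,|\|\Psi x\|_2^2-1|>\varepsilon\,\big]\le\delta\qquad\text{for every }x\in\chi .$$
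When $\chi$ is not mentioned, it is the whole sphere. Throughout, $0<\varepsilon,\delta\le1/2$. Johnson and Lindenstrauss [1] constructed such matrices whenever
$$C_0\,\varepsilon^{-2}\ln(1/\delta)\le k\le d, \tag{1}$$
where $C_0$ is a large absolute constant.

We study the cost of applying $\Psi$. An *operation* computes $\alpha u+\beta v$ exactly from two available values $u,v$. The sequence of operations and the real constants $\alpha,\beta$ may depend on $\Psi$ but not on $x$. The *cost* of $\Psi$ is the least number of operations that produces $\Psi x$. Preparing the program is not counted.

A dense matrix costs $O(kd)$, and the sparse matrices of Kane and Nelson [2] cost $O(\varepsilon kd)$. Ailon and Chazelle [3] introduced the Walsh–Hadamard transform into this problem, and Ailon and Liberty [4] reached $O(d\log k)$ for $k\le d^{1/2-\gamma}$. Constructions from restricted isometries cost $O(d\log d)$ but lose logarithmic factors in the number of rows [5, 6]. Later constructions with the optimal number of rows attain $O(d\log d)$ under a square root restriction similar to that of [4]; see [7, 8]. In 2026 the Walsh–Hadamard transform itself became faster. After a first power saving for Fourier transforms [9], its cost in order $N$ was found to be $\Theta(N\sqrt{\log N})$. The upper bound is due to Alman and the lower bound to OpenAI; see Ye [10]. This speeds up the Hadamard stages of earlier projections, but leaves them superlinear.

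Linear cost was obtained for restricted inputs. Liberty, Ailon and Singer [11] achieved it for $\|x\|_\infty\le k^{-1/2}d^{-\gamma}$ and $k\le d^{1/2-\gamma}$, and proposed to look for a linear time projection of all vectors. Feature hashing also has linear cost under an $\ell_\infty$ condition [12].

Our first result identifies the leading constant for unrestricted inputs.

**Theorem 1.** *For every $\kappa\in(0,1)$ there are $\gamma>0$ and $C_\kappa$ such that the following holds for all large $d$ and all $k\le d^\gamma$ satisfying (1).*

*(a) There is an $(\varepsilon,\delta)$-projection whose matrices all cost at most $(3+\kappa)d$.*

*(b) If $\ln(1/\delta)\ge C_\kappa\ln^2d$, then every $k\times d$ $(\varepsilon,\delta)$-projection uses a matrix of cost at least $(3-\kappa)d$.*

Our second result covers all target dimensions. Here and below, $\log$ is to base 2.

**Theorem 2.** *Let $k$ satisfy (1) and put $h=\log d/\log(2d/k)$. There is an $(\varepsilon,\delta)$-projection whose matrices all cost*
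$$O\Big(d\cdot\min\big\{\,h\log^{3/2}(2h),\ \sqrt{\log k}\,\big\}\Big),$$
*with an absolute implied constant.*

In particular, the cost is linear for $k\le d^{1-\gamma}$ with any fixed $\gamma>0$. For larger $k$, linear cost remains available on a set larger than the $\ell_\infty$ ball of [11] (Corollary 2.1).

| | Cost | Range of $k$ | Condition on $x$ |
|---|---|---|---|
| Kane, Nelson [2] | $O(\varepsilon kd)$ | all | none |
| Ailon, Liberty [4] | $O(d\log k)$ | $k\le d^{1/2-\gamma}$ | none |
| Lean Walsh [11] | $O(d)$ | $k\le d^{1/2-\gamma}$ | $\lVert x\rVert_\infty\le k^{-1/2}d^{-\gamma}$ |
| Theorem 1 | $(3+o(1))d$ | $k=d^{o(1)}$ | none |
| Theorem 2 | $O(d\min\{h\log^{3/2}(2h),\sqrt{\log k}\})$ | all | none |
| Corollary 2.1 | $O(d)$ | all | $\lVert x\rVert_\infty\le k^{-1/2}(\log k)^{-1/4}$ |

Table 1: Projections with $k=O(\varepsilon^{-2}\log(1/\delta))$ rows.

Section 1 builds a projection $R$ of cost $O(d\sqrt{\log d})$ for every $k$. Section 2 builds a cheaper first stage, which lowers the dimension enough to pay for $R$. This stage computes a few Walsh coefficients of many pieces of the input. Each piece supplies some of its coefficients cheaply, and the missing ones are recovered as erasures in a code. Section 2.4 proves the lower bound.

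## 1 Norm concentration for every target dimension

### 1.1 Rademacher sums and sparse vectors

In this section $m$ is a power of two. We write $H$ for the orthogonal Walsh–Hadamard matrix of order $m$, and $H_i$ for its $i$th column. The letter $D$ denotes a diagonal matrix of independent random signs, and $C$ denotes absolute constants.

**Fact 1.1** (Alman; see [10, Theorem 14.1]). *The unnormalized Walsh–Hadamard matrix of order $m\ge2$ is a product of rational matrices with $O(m\sqrt{\log m})$ nonzero entries in total.*

Hence $H$ costs $O(m\sqrt{\log m})$. For Theorem 1 the classical bound $O(m\log m)$ would be enough.

Let $\zeta$ be a vector of random signs, $v$ a fixed vector, $M$ a symmetric matrix with zero diagonal, and $t\ge1$. By the Hoeffding and Hanson–Wright inequalities [13], each of the following holds with probability at least $1-e^{-t}$:
$$|\langle\zeta,v\rangle|\le C\sqrt t\,\|v\|_2,\qquad |\zeta^TM\zeta|\le C\big(\sqrt t\,\|M\|_F+t\|M\|_2\big). \tag{2}$$

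The *$s$-head* of $y$ consists of its $s$ entries of largest magnitude, and the *$s$-tail* is the rest. Let $\|y\|_{(s)}$ be the Euclidean norm of the head. Every entry of the tail has magnitude at most $\|y\|_{(s)}/\sqrt s$.

Let $\mathcal N_s$ be a union of $1/4$-nets, one for the unit sphere on each set of $s$ coordinates, with $|\mathcal N_s|\le(9em/s)^s$. The maximum modulus of a linear or bilinear form on $s$-sparse unit vectors is at most twice its maximum modulus on $\mathcal N_s$ [13].

### 1.2 An uncertainty principle

We need a fast orthogonal matrix that spreads every $s$-sparse vector, even when $s/m$ is a small constant. The first step is to describe the large entries of $Hx$ economically. We use greedy descent, as in Zhang's covering bounds [14] and Lee's proof of Chang's lemma [15], with one budget shared by all scales.

Put $\tau_j=2^{-j}$ and $u_j=\tau_j\sqrt m$. The index $j\ge0$ ranges over the values with $u_j\ge1$.

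**Lemma 1.1.** *There are sets $A_j(z)\subset[m]$, indexed by $z\in\mathbb Z^m$, with $A_j(0)=\emptyset$ and the following property. For every $s$-sparse unit vector $x$ there are $z_0,z_1,\dots$ such that*
$$\{i:|(Hx)_i|>3\tau_j\}\subset A_j(z_j),\qquad |A_j(z_j)|\le m/u_j^2,\qquad \sum_j\tau_j^2\|z_j\|_1\le6\sqrt{s/m}.$$

*Proof.* Let $\Phi(\theta)=\frac12\|\theta\|_4^2$. For $\theta\ne0$, its second derivative in direction $v$ is at most $3\|\theta\|_4^{-2}\sum_i\theta_i^2v_i^2\le3\|v\|_4^2$. Therefore $F(\theta)=\Phi(\theta)-\langle\theta,x\rangle$ satisfies
$$F(\theta+v)\le F(\theta)+\langle\nabla\Phi(\theta)-x,v\rangle+\tfrac32\|v\|_4^2 .$$
Also $F(0)=0$, and Hölder's inequality gives $F\ge-\frac12\|x\|_{4/3}^2\ge-\frac12\sqrt s$.

Start from $\theta=0$ and run stages $j=0,1,\dots$ in order. In stage $j$, as long as some $i$ has $|\langle H_i,\nabla\Phi(\theta)-x\rangle|>\tau_j$, add $\pm\frac13\tau_j\sqrt m\,H_i$ to $\theta$, with sign opposite to that inner product. Since $\|H_i\|_4^2=m^{-1/2}$, each step lowers $F$ by at least $\tau_j^2\sqrt m/6$. If stage $j$ takes $n_j$ steps, then $\sum_jn_j\tau_j^2\le3\sqrt{s/m}$.

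After stage $j$ we have $\theta=\frac13\tau_j\sqrt m\,Hz_j$ for an integer vector with $\|z_j\|_1\le\sum_{l\le j}2^{j-l}n_l$. Summing a geometric series gives $\sum_j\tau_j^2\|z_j\|_1\le2\sum_ln_l\tau_l^2$. Define
$$A_j(z)=\big\{i:\ |\langle H_i,\nabla\Phi(\tfrac13\tau_j\sqrt m\,Hz)\rangle|>2\tau_j\big\}.$$
By the stopping rule, $A_j(z_j)$ contains every $i$ with $|(Hx)_i|>3\tau_j$, and all its elements have $|(Hx)_i|>\tau_j$. Its size is thus at most $\tau_j^{-2}=m/u_j^2$. □

**Lemma 1.2.** *There is a permutation $\pi$ of $[m]$ with the following property. For all $s$, all $u\ge1$ and all $s$-sparse unit vectors $x,x'$, the numbers $w_i=\min\{|(Hx)_i|,|(Hx')_{\pi(i)}|\}$ satisfy*
$$\sum_{i:\,w_i>u/\sqrt m}w_i^2\le C\big(\sqrt{s/m}+1/u\big).$$

*Proof.* Choose $\pi$ uniformly. Fix $j$ and an integer $L\ge m/u_j^3$. For sets $A,A'$ of size at most $m/u_j^2$,
$$\Pr\big[\,|\pi(A)\cap A'|\ge6L\,\big]\le\binom{|A|}{6L}u_j^{-12L}\le\Big(\frac e{6u_j}\Big)^{6L}.$$
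At most $\binom{4m+L}{L}\le(5eu_j^3)^L$ pairs $(z,z')$ have $\|z\|_1+\|z'\|_1\le L$. The product of the two bounds is at most $(8u_j^3)^{-L}$. Its sum over $j$ and $L\ge1$ is less than 1, so we can fix a $\pi$ avoiding all these events.

Whenever $A_j(z)$ and $A_j(z')$ have size at most $m/u_j^2$, we then have
$$|\pi(A_j(z))\cap A_j(z')|\le6\big(\|z\|_1+\|z'\|_1+m/u_j^3\big).$$
Indeed, the left side vanishes for $z=0$. Otherwise take $L=\|z\|_1+\|z'\|_1+\lfloor m/u_j^3\rfloor$.

The lemma is trivial for $u<6$. For $u\ge6$, each $w_i>u/\sqrt m$ lies in $(3\tau_j,6\tau_j]$ for some $j$ with $u_j>u/6$. Let $z_j,z_j'$ be given by Lemma 1.1 for $x,x'$. The sum in question is at most
$$216\sum_{j:\,u_j>u/6}\Big(\tau_j^2\|z_j\|_1+\tau_j^2\|z'_j\|_1+\frac1{u_j}\Big)\le C\big(\sqrt{s/m}+1/u\big).\qquad\square$$

**Lemma 1.3.** *For each $1\le s\le m$ there is a signed permutation matrix $P$ such that $U=HPH$ satisfies $|\langle x,Ux'\rangle|\le C(s/m)^{1/12}$ for all $s$-sparse unit vectors $x,x'$.*

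*Proof.* Let $\sigma=s/m$ and $u=\sigma^{-1/6}$. Use the permutation of Lemma 1.2 with random signs, so that
$$\langle x,Ux'\rangle=\sum_i\zeta_i(Hx)_i(Hx')_{\pi(i)}.$$
The $i$th term has magnitude $w_i\bar w_i$, where $\bar w_i$ is the larger of the two magnitudes and $\sum_i\bar w_i^2\le2$. By Cauchy–Schwarz and Lemma 1.2, the terms with $w_i>u/\sqrt m$ contribute at most $C\sigma^{1/12}$.

The squares of the remaining terms sum to at most $2u^2/m$. By (2) and a union bound, some choice of signs makes their contribution at most $Cu\sqrt{\sigma\ln(9e/\sigma)}=O(\sigma^{1/12})$ for all $x,x'\in\mathcal N_s$. Passing from the net to all sparse unit vectors loses a factor of two. □

### 1.3 Halving the dimension

We now iterate with fresh signs, as in [4], and separate heads from tails, as in [5, 6].

**Lemma 1.4.** *For every integer $1\le t\le m$ there is a random orthogonal matrix $G$, a product of $O(1)$ copies of $H$ and signed permutations, such that each unit vector $x$ satisfies $\|Gx\|_{(t)}^2\le C\sqrt{t/m}$ with probability at least $1-e^{-t}$.*

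*Proof.* Put $\sigma=t/m$ and $s_l=\lceil m\sigma^{l/24}\rceil$ for $6\le l\le24$. Then $s_{24}=t$ and $s_{l+1}/s_l\le2\sigma^{1/24}$. Take $U$ from Lemma 1.3 with $s=s_6$.

Fix $y$ and $l<24$. Let $p$ and $q$ be the $s_l$-head and $s_l$-tail of $y$. Lemma 1.3 gives $\|UDp\|_{(s_{l+1})}\le C\sigma^{1/48}\|y\|_{(s_l)}$. For a unit vector $v$, the quantity $\langle v,UDq\rangle$ is a Rademacher sum whose coefficient vector has norm at most $\|y\|_{(s_l)}/\sqrt{s_l}$. Apply (2) to all $v\in\mathcal N_{s_{l+1}}$, and recall that $t\le s_{l+1}$. With probability at least $1-e^{-t}/18$ we obtain
$$\|UDy\|_{(s_{l+1})}\le C\sigma^{1/48}\sqrt{\ln(9e/\sigma)}\;\|y\|_{(s_l)}.$$
Let $G$ be a product of 18 independent copies of $UD$. With probability at least $1-e^{-t}$,
$$\|Gx\|_{(t)}\le C\sigma^{3/8}\ln^9(9e/\sigma)=O(\sigma^{1/4}).\qquad\square$$

**Lemma 1.5.** *If $k\ge C_0\varepsilon^{-2}\ln(1/\delta)$, then for every $\tilde d\ge2$ there is a $k\times\tilde d$ $(\varepsilon/3,\delta/2)$-projection $R$ of cost $O(\tilde d\sqrt{\log\tilde d})$.*

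*Proof.* We first map dimension $m$ to $m/2$, using a parameter $t\le m$. For a unit vector $x$, cut $y=Gx$ into halves $y',y''$ and output $D'y'+HD''y''$. Here $H$ has order $m/2$ and the signs are fresh. The squared norm of the output is
$$1+2\langle D'y',HD''y''\rangle .$$

Condition on $y$, put $\mu=\|y\|_{(t)}^2$, and expand this inner product according to the $t$-head and $t$-tail of $y$.

- The head–head term has magnitude at most $\mu$.
- Given the signs on its head factor, each mixed term is a Rademacher sum with coefficient norm at most $\mu/\sqrt t$.
- The tail–tail term is a bilinear form in the signs. Its matrix has spectral norm at most $\mu/t$ and Frobenius norm at most $\sqrt{2/m}$.

By (2) and Lemma 1.4, the error is at most $C\sqrt{t/m}$ with probability at least $1-4e^{-t}$.

If $\tilde d\le k$, let $R$ pad with zeros. Otherwise let $t=\lceil\ln(8/\delta)\rceil$ and let $k'$ be the largest power of two not exceeding $k$. Pad the input to a power of two and halve repeatedly down to dimension $k'$. In dimension $2^jk'$ use the parameter $t+j$, which is at most $2^jk'$. Finally, pad to dimension $k$.

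The failure probabilities sum to at most $\sum_{j\ge1}4e^{-t-j}<\delta/2$. The relative errors sum to
$$\sum_{j\ge1}C\sqrt{(t+j)/(2^jk')}=O\big(\sqrt{t/k}\big),$$
so their combined effect is at most $\varepsilon/3$ when $C_0$ is large. By Fact 1.1, the costs sum to $O(\tilde d\sqrt{\log\tilde d})$. □

## 2 Partial Walsh transforms

A *function of order $n$* is a real function on the subsets of $[n]$. It has $N=2^n$ values. Its Walsh coefficients are
$$\hat f(\xi)=\sum_{x\subset[n]}(-1)^{|\xi\cap x|}f(x),$$
and $|\xi|$ is the *degree* of the coefficient. Put $B(n,r)=\sum_{i\le r}\binom ni$. We use the standard bounds $B(n,r)\le(en/r)^r$ and $B(n,n/2-a)\le2^ne^{-2a^2/n}$.

If $\xi$ avoids a set $J$, then $\hat f(\xi)$ is also a coefficient of the shorter function obtained by summing $f$ over the coordinates in $J$. We will sum different functions over different sets. For each $\xi$ of low degree only some of them lose their coefficient, and shared linear combinations restore it. Sharing combinations among many copies is an idea we take from the networks of [9]. The recursion on check symbols resembles that of Spielman's codes [16].

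**Fact 2.1** (after Valiant [17]). *For every $j$ there is a real $j\times j$ matrix $M$ of cost $O(j)$ whose minors are all nonzero.*

*Proof.* Valiant's superconcentrators are acyclic graphs with $j$ inputs, $j$ outputs and $O(j)$ edges, in which any $l$ inputs are joined to any $l$ outputs by vertex-disjoint paths. Weight the edges and let each vertex compute the weighted sum of its predecessors. Each minor is a polynomial in the weights. It equals $\pm1$ when the edges of a corresponding system of paths have weight 1 and all others have weight 0. Generic weights therefore make all minors nonzero. □

### 2.1 Recovering coefficients as erasures

**Lemma 2.1.** *Let $n\ge2$, $a\ge1$ and $r$ be integers with $a^2\ge4n\ln n$ and $0\le r\le n/2-a$. All coefficients of degree at most $r$ of $W\ge n^2$ functions of order $n$ can be computed in $O(WN\,n/a)$ operations.*

*Proof.* For $n-a\le j\le n$ we have $r\le(j-a)/2$. Hence
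$$\frac{j}{2(j-r)}\le\frac n{n+a},\qquad B(j,r)\le2^je^{-a^2/(2n)}\le\frac{2^j}{n^2}. \tag{3}$$

A *round* of order $j$ takes $j$ functions $f_1,\dots,f_j$ of order $j$. With $M$ from Fact 2.1, it replaces them by
$$g_l=\sum_wM_{lw}f_w\quad(1\le l\le r),\qquad f'_w(x)=f_w(x)+f_w(x\cup\{w\})\quad(1\le w\le j),$$
where $f_w'$ is defined for $x\subset[j]\setminus\{w\}$. These are $r$ functions of order $j$ and $j$ functions of order $j-1$. Forming them takes $O(j2^j)$ operations.

Suppose their coefficients of degree at most $r$ are known, and let $|\xi|\le r$. For $w\notin\xi$ we have $\hat f_w(\xi)=\hat f'_w(\xi)$. The remaining $|\xi|$ values solve the equations
$$\sum_wM_{lw}\hat f_w(\xi)=\hat g_l(\xi),\qquad 1\le l\le|\xi|,$$
whose matrix in these unknowns is invertible. Solving takes $O(j^2)$ operations, since the inverse does not depend on the data. By (3), recovery for all $\xi$ takes $O(2^j)$ operations.

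Now process the orders $j=n,n-1,\dots,n-a+1$. At each order, perform rounds while at least $j$ functions of that order remain. Apply the classical fast Walsh transform to those left over. These transforms cost at most $\sum_jj^22^j=O(WN)$.

Let $W_j$ be the number of functions present when order $j$ begins. There are at most $W_j/(j-r)$ rounds of this order. They cost $O(W_j2^j)$, and (3) gives
$$W_{j-1}2^{j-1}\le\frac n{n+a}\,W_j2^j .$$
All rounds together thus cost $O(WN\,n/a)$. The functions reaching order $n-a$ have at most $WN(1+a/n)^{-a}\le WN/n^2$ values in total, so transforming them completely costs $O(WN)$. We finish by performing the recoveries in reverse order. □

To reach arbitrary coefficients we separate a low degree part from a sparse part, in the spirit of Alman and Williams [18]. We also use trimmed subset sums, as in [19].

**Lemma 2.2.** *Let $n,a,W$ be as in Lemma 2.1, and let $K$ be any list of at most $N/B(n,a)^2$ subsets of $[n]$. The coefficients indexed by $K$ of $W$ functions of order $n$ can be computed in $O(WN\,n/a)$ operations.*

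*Proof.* Complementing $x$ multiplies $(-1)^{|\xi\cap x|}$ by $(-1)^{|\xi|}$, and complementing $\xi$ multiplies it by $(-1)^{|x|}$. After splitting into four instances, we may therefore assume that $|\xi|\le n/2$ for all $\xi\in K$, and that each $f$ is supported on $|x|\le n/2$.

Put $r=\lfloor n/2\rfloor-a$ and $c(S)=(-2)^{|S|}\sum_{x\supset S}f(x)$. The binomial theorem gives $\hat f(\xi)=\sum_{S\subset\xi}c(S)$.

Compute the coefficients of degree at most $r$ by Lemma 2.1. On the sets of size at most $r$, summation over subsets and its inverse each take at most $nB(n,r)$ operations, by treating one element at a time. So we obtain $c(S)$ for $|S|\le r$, and then the tables
$$c_l(T)=\sum_{S\subset T}c(S)\binom{l-|S|}{r-|S|}^{-1}\qquad(|T|=r,\ \ r<l\le r+a).$$
This takes $O(n^2B(n,r))=O(N)$ operations per function.

Let $|\xi|=l>r$. A set $S\subset\xi$ of size at most $r$ lies in exactly $\binom{l-|S|}{r-|S|}$ subsets of $\xi$ of size $r$. Therefore
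$$\hat f(\xi)=\sum_{T\subset\xi,\ |T|=r}c_l(T)+\sum_{S\subset\xi,\ |S|>r}c(S).$$
The two sums have at most $B(n,a)$ terms in all. Each $c(S)$ in the second sum involves at most $B(n,a)$ values of $f$. Direct evaluation for all $\xi\in K$ takes $O(N)$ operations per function. □

### 2.2 Three additions per value

When $K$ is short, the code can be defined by a graph. Each function sits on an edge. Each of its values enters one partial sum and one check at each endpoint.

**Lemma 2.3.** *Fix an integer $b\ge1$ and put $\theta=1/(8b2^b)$. Let $n$ be large in terms of $b$, let $W=2^bN$, and let $|K|\le N^{\theta^2/4}$. The coefficients indexed by $K$ of $W$ functions of order $n$ can be computed in $(3+C2^{-b})WN$ operations, where $C$ is absolute.*

*Proof.* Put $r=\lfloor\theta n\rfloor$.

*The graph.* On $N$ vertices draw $(2^b+1)N$ independent edges with independent uniform endpoints. Give each edge $e$ an independent uniform set $J_e\subset[n]$ of size $b$. Say that $\xi$ *erases* $e$ if $\xi\cap J_e\ne\emptyset$. For $|\xi|\le r$ this has probability at most $b\theta$.

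Count loops and pairs of parallel edges as cycles. A given sequence of $l$ distinct oriented edges forms a closed walk with probability $N^{-l}$. So the expected number of cycles entirely erased by a fixed $\xi$ with $|\xi|\le r$ is at most
$$\sum_{l\ge1}\big(2(2^b+1)b\theta\big)^l\le\sum_{l\ge1}2^{-l}=1 .$$
Hence some outcome has at most $N$ such cycles over all these $\xi$. Delete an edge from each, and delete further edges until exactly $W$ remain. Now the edges erased by any $\xi$ with $|\xi|\le r$ form a forest.

*Low degrees.* Index the functions by the edges and compute
$$g_v=\sum_{e\ni v}f_e,\qquad f'_e(x)=\sum_{y\subset J_e}f_e(x\cup y)\quad(x\subset[n]\setminus J_e).$$
This takes at most $2WN+WN$ additions. Each of the two new families has $2^{-b}WN$ values. Apply Lemma 2.1 to each family, with $a$ the integer part of a quarter of its order. This gives their coefficients of degree at most $r$ in $O(2^{-b}WN)$ operations, with an absolute constant.

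Fix $\xi$ with $|\xi|\le r$. If $e$ is not erased, then $\hat f_e(\xi)=\hat f'_e(\xi)$. If $v$ is a leaf of the erased forest, the equation $\hat g_v(\xi)=\sum_{e\ni v}\hat f_e(\xi)$ has exactly one unknown. Removing leaves one at a time recovers all values in $O(W)$ operations. The total over $\xi$ is $O(WB(n,r))=o(WN)$.

*The required coefficients.* Here we follow the interpolation argument of [18]. For $\xi\in K$, let $q$ be a polynomial of degree at most $r$ with $q(l)=(-1)^l$ at all integers $l$ within distance $r/2$ of $|\xi|/2$. There are at most $r+1$ such integers. Write
$$\hat f(\xi)=\sum_xq(|\xi\cap x|)f(x)+\sum_x\big((-1)^{|\xi\cap x|}-q(|\xi\cap x|)\big)f(x).$$
The first sum is a fixed combination of the $B(n,r)$ coefficients already computed. By Hoeffding's inequality, the second has at most $2Ne^{-r^2/(2n)}$ nonzero weights. For large $n$, both counts are at most $N^{1-\theta^2/2}$. Evaluating both sums for every function and every $\xi\in K$ takes $o(WN)$ operations. □

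### 2.3 Choosing $K$ and composing with $R$

A matrix $A$ has the *$(s,\eta)$ restricted isometry property* if $|\|Ax\|_2^2-1|\le\eta$ for all $s$-sparse unit vectors $x$. We need two known results.

- (Rudelson and Vershynin; see [20, Theorem 12.31].) For $s\le N$ and $0<\eta<1$, some list $K$ of $O(\eta^{-2}s\log^4N)$ rows of the $\pm1$ Walsh matrix of order $N$, scaled by $|K|^{-1/2}$, has the $(s,\eta)$ property.
- (Krahmer and Ward [6, Theorem 3.1].) If $A$ has the $(s,\varepsilon/4)$ property with $s\ge40\log(4/\delta)$, then $AD$ is an $(\varepsilon,\delta)$-projection.

For $s>N$ we may take all rows. The property passes from $A$ to the block diagonal matrix $I_W\otimes A$. Applying these results with $\varepsilon/3$ and $\delta/2$ gives the following.

**Fact 2.2.** *Under (1), for each $n\ge1$ there is a list $K$ with $|K|\le Ckn^4$ such that, for every $W$, the following map is an $(\varepsilon/3,\delta/2)$-projection. Apply random signs, cut the vector into $W$ functions $f_w$ of order $n$, and output $|K|^{-1/2}\hat f_w(\xi)$ for all $w$ and all $\xi\in K$.*

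Following this map by an independent $R$ from Lemma 1.5 yields an $(\varepsilon,\delta)$-projection. The signs cost nothing, because they can be absorbed into the operations that read the input. It remains to choose $n$.

*Proof of Theorem 1(a).* Choose $b$ so that $C2^{-b}\le\kappa/2$ in Lemma 2.3. Put $\gamma=\theta^2/13$ and $n=\lfloor\frac13\log d\rfloor$. For large $d$,
$$|K|\le Cd^\gamma n^4\le N^{\theta^2/4}.$$
Pad the input to a multiple of $2^bN^2=o(d)$ and apply Lemma 2.3 to each group of $2^bN$ functions. This costs $(3+\kappa/2+o(1))d$. The result has dimension $O(d|K|/N)=O(d^{3/4})$, so scaling it and applying $R$ costs $o(d)$. □

*Proof of Theorem 2.* We may assume that $d$ is large. Since $k\ge2$, we have $h\ge1$. If $k\le\sqrt d$ then $h\le2$, and otherwise $\log d\le2\log k$. It is therefore enough to prove the two bounds $O(d\sqrt{\log d})$ and $O(dh\log^{3/2}(2h))$. The first is Lemma 1.5.

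For the second, put
$$n=\lfloor\log d-2\log\log d\rfloor,\qquad W=\lceil d/N\rceil,\qquad\lambda=\log(2d/k).$$
Then $W\ge n^2$, $WN\le2d$ and $\lambda\ge n/h$. Let $\beta=c/(h\log(2h))$ and $a=\lfloor\beta n\rfloor$. A small absolute constant $c$ ensures that $\beta\log(e/\beta)\le1/(4h)$, and so $B(n,a)\le2^{\lambda/4}$.

Suppose that $a^2\ge4n\ln n$. Then $\lambda\ge a\ge\sqrt n$, and
$$|K|=O(N2^{-\lambda}n^6)\le N2^{-\lambda/2}\le N/B(n,a)^2 .$$
Pad the input to length $WN$. By Lemma 2.2, the first stage costs $O(dn/a)=O(dh\log(2h))$. Its output has dimension at most $2d\,2^{-\sqrt n/2}$, so $R$ costs $O(d)$.

Suppose instead that $a^2<4n\ln n$. Then $h\log(2h)=\Omega(\sqrt{n/\log n})$, which forces $\log(2h)=\Omega(\log n)$. Hence $\sqrt{\log d}=O(h\log^{3/2}(2h))$, and Lemma 1.5 alone suffices. □

**Corollary 2.1.** *For every $k$ satisfying (1), with $C_0$ enlarged if necessary, there is an $(\varepsilon,\delta)$-projection of cost $O(d)$ for*
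$$\chi=\{x\in\mathbb S^{d-1}:\ \|x\|_\infty\le k^{-1/2}(\log k)^{-1/4}\}.$$

*Proof.* As in [11, Remark 2.3], apply random signs and sum the coordinates in blocks of size $Q=\lceil\sqrt{\log k}\rceil$. Each block of $x$ has squared norm at most $2/k$. The change in squared norm is therefore a quadratic form in the signs with zero diagonal, spectral norm at most $2/k$, and Frobenius norm at most $\sqrt{2/k}$. By (2), this step is an $(\varepsilon/3,\delta/2)$-projection for $\chi$.

If $\lceil d/Q\rceil\le k$, pad with zeros. Otherwise apply Theorem 2 with $\varepsilon/3$ and $\delta/2$ in dimension $\lceil d/Q\rceil$, at cost $O(d)$. □

### 2.4 Comparison to all other projections

The lower bound places no restriction on the constants or the depth of the program. It combines the transposition principle for linear programs with the standard ball growing argument for graphs.

**Lemma 2.4.** *Let $\kappa\in(0,1)$, $d\ge2$ and $\rho=\lceil\ln d/\ln(1+\kappa)\rceil$. Suppose that every set of at most $12\rho+6$ columns of a $k\times d$ matrix is linearly independent. Then its cost is at least $(3-\kappa)d-3k-1$.*

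*Proof.* Take a shortest program, with $g$ operations. View it as a graph with two weighted wires entering each operation and one wire entering each of $k$ output terminals. Every input and every operation has an outgoing wire.

*Transposition.* Assign the basis vector $e_j\in\mathbb R^k$ to terminal $j$. Going backwards, assign to every other node the weighted sum of the vectors at the ends of its outgoing wires. Input $i$ receives column $i$ of the matrix.

Form these sums one term at a time. This produces a list that starts with $e_1,\dots,e_k$, in which each later entry is a combination of two earlier entries. The vector of every node is a multiple of some entry. A node with $o$ outgoing wires contributes $o-1$ entries, so the length of the list is
$$k+(2g+k)-(d+g)=g+2k-d .$$
For each column, mark an entry of which it is a multiple. These $d$ entries are distinct, so $u=g+2k-2d$ entries are unmarked. If $u\ge d$ we are done. Assume that $u<d$.

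*A graph of relations.* Form a multigraph whose vertices are the unmarked entries and one extra vertex $*$. Each marked entry beyond the first $k$ positions is defined from two earlier entries. Join these two by an edge, using $*$ in place of any that is marked. The graph has $u+1\le d$ vertices and at least $d-k$ edges.

No subgraph with $l\le4\rho+2$ edges has more edges than vertices. Otherwise its $l$ defining relations would involve fewer than $l$ unmarked entries, and a nontrivial combination of them would eliminate all of these. Among the relations used, consider the one that defines the latest entry. That entry appears in none of the others, so the combination is not identically zero. We would obtain a dependence among at most $3l$ columns, contrary to the hypothesis.

It follows that no ball of radius at most $\rho$, in any subgraph, spans more edges than vertices. Such a ball would have two edges outside its breadth first search tree. These two edges and the tree paths from their endpoints to the center would form a forbidden subgraph.

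*Counting edges.* Let $X_0\subset X_1\subset\cdots$ be the balls around a vertex. Since $(1+\kappa)^\rho\ge d$, some $i<\rho$ has $|X_{i+1}|\le(1+\kappa)|X_i|$. Every edge touching $X_i$ lies inside $X_{i+1}$, so deleting $X_i$ removes at most $(1+\kappa)|X_i|$ edges. Repeating in the remaining graph gives $d-k\le(1+\kappa)(u+1)$. Consequently
$$g=u+2d-2k\ge(3-\kappa)d-3k-1.\qquad\square$$

*Proof of Theorem 1(b).* Use Lemma 2.4 with $\kappa/2$, and put $s=12\rho+6=O(\kappa^{-1}\ln d)$. On each set of $s$ coordinates choose a $1/8$-net of the unit sphere with at most $17^s$ points. For large $C_\kappa$ we have $\delta(17d)^s<1$. With positive probability, then, $\Psi$ preserves the squared norms of all net points up to $1/2$.

In that event every submatrix $\Psi_S$ of $s$ columns satisfies
$$\|\Psi_S^T\Psi_S-I\|_2\le\tfrac43\cdot\tfrac12<1,$$
so its columns are independent. Since $k=o(d)$, Lemma 2.4 shows that $\Psi$ costs at least $(3-\kappa)d$ for large $d$. □

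**Remark 2.1.** Theorem 1(b) needs some condition on $\delta$. If $\delta\ge d^{-1/2}$ and $k=d^{o(1)}$, hash the coordinates with random signs into $m=\lceil d^{3/4}\rceil$ buckets. The squared norm has mean 1 and variance at most $2/m$. Chebyshev's inequality and Lemma 1.5 then give a projection of cost $(1+o(1))d$.

## 3 Conclusion and future work

When $k=d^{o(1)}$ and $\log(1/\delta)/\log^2d\to\infty$, the optimal cost of a random projection is $(3+o(1))d$. For all $k\le d$, the optimal number of rows can be had at cost $O(d\sqrt{\log k})$, and Theorem 2 improves this further as $k$ moves away from $d$.

We have not decided whether $O(d)$ operations suffice for all vectors when $k=d^{1-o(1)}$. By the lower bound for the Walsh–Hadamard transform, such a projection could not compute that transform on the whole input. Our counts assume exact arithmetic, and several auxiliary objects were chosen by existence arguments. Explicit choices and an analysis of numerical precision remain to be given.
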